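\documentclass[aps,10pt,prl,twocolumn,amssymb,amsmath,amsfonts,floatfix,a4paper]{revtex4-1}
\usepackage{times}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{The spacing ratio distribution of $3\times3$ Gaussian matrices from the divergence theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  The Wigner-like surmise of Atas, Bogomolny, Giraud and Roux is the
  exact distribution of the ratio of the two level spacings of a
  $3\times3$ Gaussian Hermitian matrix. We give a short proof that
  starts from the matrix entries and treats the real, complex and
  quaternionic cases together. The joint eigenvalue density and the
  integrations over eigenvalues are replaced by one application of the
  divergence theorem, and no integral is evaluated until the result is
  normalized. The formula for three levels of the Gaussian
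  $\beta$-ensemble, with any $\beta>0$, also follows.
\end{abstract}

\maketitle

Random matrix theory supplies the reference distributions against which
the spectra of complex quantum systems are tested~\cite{mehta}. The best
known of them, Wigner's surmise for the level spacing, owes part of its
appeal to its derivation. The spacing of a $2\times2$ Hermitian matrix
is proportional to the Euclidean length of its traceless part, so its
law can be read off from the entries.

For many-body spectra it is now usual to follow Oganesyan and
Huse~\cite{OH} and study the quotient of two adjacent spacings, from
which the local level density cancels. Atas, Bogomolny, Giraud and
Roux~\cite{ABGR} found the law of this quotient for $3\times3$ Gaussian
matrices, and observed numerically that it is close to the law for large
matrices. Their starting point is the joint density of the eigenvalues,
\begin{equation}
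\label{joint}
\rho(e_1,e_2,e_3)\propto\prod_{i<j}|e_i-e_j|^{\beta}\prod_i e^{-\beta e_i^2/2},
\end{equation}
from which they integrate out a position and a scale. The calculation
was extended to more levels and to all $\beta>0$ in~\cite{ABGVV}.
Recently Nandy~\cite{nandy} and Duarte-Filho~\cite{duarte} expressed it
in polar coordinates on the plane $e_1+e_2+e_3=0$, where the angular
part of \eqref{joint} is $|\sin3\theta|^\beta$. This is the shortest
earlier derivation we know. As pointed out in~\cite{duarte}, the real
case is equivalent to the uniform law of a strain parameter of Gaussian
tensors, familiar in turbulence~\cite{lund}.

In each of these calculations the level repulsion is imported through
\eqref{joint}. For matrices, that formula is the substantial step. It is
usually proved by changing variables from the entries to eigenvalues and
eigenvectors, computing the Jacobian, and integrating over the
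eigenvectors~\cite{mehta}.

This Letter shows that the step can be dropped. Squaring a traceless
matrix defines a vector field that preserves both volume and the product
of the level differences, and the divergence theorem then determines the
law of the ratio. Apart from calculus, we use only the fact that a
Hermitian matrix can be diagonalized by a unitary one.

\emph{The ratio distribution for three levels} -- Let $H$ be a
$3\times3$ Hermitian matrix with real ($\beta=1$), complex ($\beta=2$)
or quaternionic ($\beta=4$) entries, with density proportional to
$\exp(-\beta\tr H^2/2)$. Denote its levels by $e_1\le e_2\le e_3$ and
put
\begin{equation*}
x=e_2-e_1,\qquad y=e_3-e_2,\qquad r=y/x .
\end{equation*}
The theorem of~\cite{ABGR} states that $r$ has the density
\begin{equation}
\label{surmise}
P_W(r)=\frac{w_\beta(r)}{Z_\beta},\qquad
w_\beta(r)=\frac{(r+r^2)^\beta}{(1+r+r^2)^{1+3\beta/2}}
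\end{equation}
on $(0,\infty)$, with $Z_\beta$ as in Table~\ref{tab}.

Let $V$ be the space of traceless Hermitian matrices, with norm
$|X|^2=\tr X^2$. Its real dimension is
\begin{equation*}
d=2+3\beta .
\end{equation*}
The traceless part of $H$ is an isotropic Gaussian vector in $V$, and
$r$ is unaffected by shifts and positive rescalings. We may therefore
replace $H$ by a uniformly distributed point $X$ of the unit sphere
$S\subset V$.

The product $\Delta$ of the three level differences, and the sum of
their squares, are given on $V$ by
\begin{align}
\Delta&=xy(x+y)=x^3(r+r^2),\label{delta}\\
3|X|^2&=x^2+y^2+(x+y)^2=2x^2(1+r+r^2).\label{norm}
\end{align}
The levels are the roots of $t^3-\frac12(\tr X^2)t-\frac13\tr X^3$, so
they are continuous on $V$ and smooth where $\Delta>0$. The discriminant
$\Delta^2$ is a nonzero homogeneous polynomial in the real coordinates
of $X$, so $\Delta>0$ almost everywhere on $S$.

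\emph{A divergence-free field} -- Consider on $V$ the vector field
\begin{equation}
\label{field}
A(X)=X^2-\tfrac13(\tr X^2)\,I .
\end{equation}
It is quadratic and commutes with unitary conjugations. Hence $\dv A$ is
a linear function of $X$ which takes equal values at conjugate matrices.
Every $X\in V$ has three conjugates that add up to zero: diagonalize it
and permute the diagonal cyclically. Therefore
\begin{equation}
\label{divA}
\dv A=0 .
\end{equation}

Let a dot denote the derivative along $A$, at a point where $\Delta>0$.
The matrix $X+tA(X)$ is a polynomial in $X$, with levels
$e_i+t(e_i^2-\frac13\tr X^2)$. The difference $e_j-e_i$ thus has
logarithmic derivative $e_i+e_j$. This gives
$\dot\Delta/\Delta=2\tr X$ and $\dot r/r=e_3-e_1=x+y$, that is,
\begin{equation}
\label{rates}
\dot\Delta=0,\qquad \dot r=\Delta/x^2 .
\end{equation}

\emph{Wigner-like surmise} -- Let $f$ be a smooth function with compact
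support in $(0,\infty)$, and set
\begin{equation*}
F=f(r)\,\Delta^{-\beta-1}A ,
\end{equation*}
with $F=0$ where $\Delta=0$. This field is smooth away from the origin,
because $r$ tends to $0$ or $\infty$ at every nonzero degenerate matrix
of $V$. By \eqref{divA} and \eqref{rates},
\begin{equation}
\label{divF}
\dv F=\frac{f'(r)}{x^2\Delta^\beta}.
\end{equation}

Like a Coulomb field, $F$ is homogeneous of degree $2-3(\beta+1)=1-d$.
It therefore has the same flux through the spheres $|X|=1$ and $|X|=2$.
By the divergence theorem, $\dv F$ has integral zero between them and,
being homogeneous, it has mean zero on $S$. But on $S$,
Eqs.~\eqref{delta} and \eqref{norm} give
\begin{equation*}
x^2\Delta^\beta=x^{d}(r+r^2)^\beta=(3/2)^{d/2}\,w_\beta(r).
\end{equation*}
The law $\mu$ of $r$ thus satisfies, for every such $f$,
\begin{equation}
\label{key}
\int_0^\infty f'(r)\,\frac{\mu(\mathrm{d}r)}{w_\beta(r)}=0 .
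\end{equation}
In other words, the locally finite measure $\mu/w_\beta$ has zero
distributional derivative on $(0,\infty)$. It is then a constant
multiple of $\mathrm{d}r$, which proves \eqref{surmise} with
$Z_\beta=\int_0^\infty w_\beta\,\mathrm{d}r$.

\emph{Arbitrary Dyson index} -- For any real $\beta>0$ one may take
\eqref{joint} as the definition of the ensemble, and \eqref{surmise}
still holds~\cite{ABGVV}. To recover this, apply the proof above to the
plane of real traceless diagonal matrices, with the index set to $0$,
$d=2$, and permutations as the conjugations. For a uniform point of the
unit circle it shows that $r$ has density proportional to $w_0$. Under
\eqref{joint}, the centered levels have density proportional to
$\Delta^\beta e^{-\beta|X|^2/2}$ in this plane, so their direction has
density proportional to $\Delta^\beta$ on the circle. There
$\Delta^\beta\propto w_\beta/w_0$ by \eqref{delta} and \eqref{norm},
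and \eqref{surmise} follows.

\emph{Normalization and averages} -- For completeness we recover the
exact constants that accompany \eqref{surmise} in~\cite{ABGR}. The
normalization is best computed with the angle
of~\cite{nandy,duarte}. Put $r+\frac12=\frac{\sqrt3}{2}\cot\theta$ with
$0<\theta<\pi/3$. Then
\begin{equation*}
1+r+r^2=\frac{3}{4\sin^2\theta},\qquad
r+r^2=\frac{\sin3\theta}{4\sin^3\theta},
\end{equation*}
so that $w_\beta\,|\mathrm{d}r|=\frac{2}{\sqrt3}
\big(\frac{2}{3\sqrt3}\sin3\theta\big)^\beta\mathrm{d}\theta$ and
\begin{equation}
\label{Z}
Z_\beta=\Big(\frac{4}{27}\Big)^{(\beta+1)/2}
\int_0^\pi\sin^\beta\!\varphi\;\mathrm{d}\varphi .
\end{equation}
For $\beta=1,2,4$ the integral equals $2$, $\pi/2$, $3\pi/8$.

Reversing the sign of the levels exchanges $r$ and $1/r$, so
$\tilde r=\min(r,1/r)$ has density $2P_W$ on $(0,1)$. In the variable
$v=(r+r^2)/(1+r+r^2)$ one has
$(2r+1)w_\beta\,\mathrm{d}r=v^\beta(1-v)^{\beta/2-1}\mathrm{d}v$.
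Writing $J_\beta(a)=\int_0^a v^\beta(1-v)^{\beta/2-1}\mathrm{d}v$, we
obtain
\begin{equation}
\label{means}
\langle r\rangle_W=\frac{J_\beta(1)}{2Z_\beta}-\frac12,\qquad
\langle\tilde r\rangle_W=\frac{J_\beta(2/3)}{Z_\beta}-\frac12 .
\end{equation}
The values for the classical ensembles are listed in Table~\ref{tab}.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|}
\hline
 & $\beta=1$ & $\beta=2$ & $\beta=4$\\
\hline\hline
$Z_\beta$ & $\frac{8}{27}$ & $\frac{4\pi}{81\sqrt3}$ & $\frac{4\pi}{729\sqrt3}$\\
\hline
$J_\beta(1)$ & $\frac43$ & $\frac13$ & $\frac1{30}$\\
$J_\beta(2/3)$ & $\frac43-\frac{16}{9\sqrt3}$ & $\frac{8}{81}$ & $\frac{128}{10935}$\\
\hline
$\langle r\rangle_W$ & $\frac74$ & $\frac{27\sqrt3}{8\pi}-\frac12$ & $\frac{243\sqrt3}{80\pi}-\frac12$\\
$\langle\tilde r\rangle_W$ & $4-2\sqrt3$ & $\frac{2\sqrt3}{\pi}-\frac12$ & $\frac{32\sqrt3}{15\pi}-\frac12$\\
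\hline
\end{tabular}
\caption{Evaluation of Eqs.~\eqref{Z} and \eqref{means}. The
normalizations and averages agree with those of~\cite{ABGR}.}
\label{tab}
\end{table}

\emph{Comparison with earlier work} -- The field \eqref{field} and its
properties are not new. It is the gradient of $\frac13\tr X^3$, and
\eqref{divA} is the harmonicity of this cubic, which goes back to
Cartan~\cite{cartan}. For real matrices, $\dot X=-A(X)$ is the
restricted Euler equation of Vieillefosse and
Cantwell~\cite{vieillefosse,cantwell}. It is well known to conserve the
discriminant, and the motion of its eigenvalues was studied by Liu and
Tadmor~\cite{liu}. Integration by parts along powers of a matrix is also
the standard source of the loop equations of matrix
models~\cite{mironov}. What we add is the observation that the flux of
$F$ determines the ratio distribution. We are not aware of an earlier
proof along these lines.

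The simplification lies in the passage from the matrix entries to
\eqref{surmise}. Once \eqref{joint} is granted, the calculations
of~\cite{ABGR,nandy,duarte} are short too, and we claim no saving when
\eqref{joint} is the definition of the model. For the three matrix
ensembles, however, a complete proof along that route needs coordinates
on the manifold of eigenvectors and a Jacobian in $6$, $9$ or $15$ real
variables, followed by the removal of the eigenvectors, the position and
the scale. Here the two identities \eqref{divA} and \eqref{rates} and
one flux balance suffice. The joint density is neither quoted nor
rederived, and the symmetry class enters only through the dimension $d$.

\emph{Conclusion} -- Like Wigner's surmise for $2\times2$ matrices, the
ratio distribution for $3\times3$ Gaussian matrices can be obtained
directly from the entries. Both exponents in \eqref{surmise} come from
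counting dimensions: that of the denominator is $d/2$, and the repulsion
exponent is $(d-2)/3$. The Gaussian weight served only to make the
direction of the traceless part uniform on $S$, so the proof applies to
every $3\times3$ real, complex or quaternionic Hermitian ensemble with
that property. The closeness of \eqref{surmise} to the law for large
matrices is a separate, numerical finding of~\cite{ABGR}, which we have
not addressed.

\begin{thebibliography}{99}

\bibitem{mehta} M.~L. Mehta, \emph{Random Matrices}, 3rd ed. (Elsevier,
Amsterdam, 2004).

\bibitem{OH} V.~Oganesyan and D.~A. Huse, Phys. Rev. B \textbf{75},
155111 (2007).

\bibitem{ABGR} Y.~Y. Atas, E.~Bogomolny, O.~Giraud, and G.~Roux, Phys.
Rev. Lett. \textbf{110}, 084101 (2013); arXiv:1212.5611.

\bibitem{ABGVV} Y.~Y. Atas, E.~Bogomolny, O.~Giraud, P.~Vivo, and
E.~Vivo, J. Phys. A \textbf{46}, 355204 (2013); arXiv:1305.7156.

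\bibitem{nandy} P.~Nandy, \emph{Analytic spread complexity in
three-level systems and the spacing-ratio distribution},
arXiv:2611.17417.

\bibitem{duarte} G.~C. Duarte-Filho, \emph{Correlated $3\times3$
random-matrix models with exact consecutive-gap ratio distributions},
arXiv:2612.34898.

\bibitem{lund} T.~S. Lund and M.~M. Rogers, Phys. Fluids \textbf{6},
1838 (1994).

\bibitem{cartan} \'E.~Cartan, Math. Z. \textbf{45}, 335 (1939). For a
recent account see T.~E. Cecil and P.~J. Ryan, arXiv:2602.06745.

\bibitem{vieillefosse} P.~Vieillefosse, J. Phys. (Paris) \textbf{43},
837 (1982).

\bibitem{cantwell} B.~J. Cantwell, Phys. Fluids A \textbf{4}, 782
(1992).

\bibitem{liu} H.~Liu and E.~Tadmor, Commun. Math. Phys. \textbf{228},
435 (2002); arXiv:math/0112015.

\bibitem{mironov} A.~Mironov and A.~Morozov, Phys. Lett. B \textbf{252},
47 (1990).

\end{thebibliography}

\end{document}
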